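# Global Convergence of Smoothed Rank Minimization beyond the Nuclear Norm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the recovery of a matrix of rank $r$ from linear measurements with the $\Delta$-spherical section property. Global optimizers of a smoothed rank function (SRF) are known to converge to the unknown matrix when $r<\Delta/2$, but the best guarantee for an efficient algorithm is $r<\Delta/4$. We remove the assumption of global optimization. For a suitable smoothing function, the SRF iterates themselves converge linearly whenever $\rho<\Delta/2$, where $\rho\in[r+1,2r]$ measures how many singular values share a common scale. This condition always covers the range $r<\Delta/4$. For geometrically decaying singular values it reads $r<\Delta/2-O(1)$. We also prove a computational lower bound for every prescribed spectrum. Under the randomized exponential time hypothesis, it shows that the additive loss is unavoidable, and that the new condition is sharp for spectra made of widely separated groups of equal values.

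## I. Introduction

Recovering a low-rank matrix from a few linear measurements is a basic task in collaborative filtering, system identification and quantum tomography. Rank minimization is NP-hard, so the rank is usually replaced by a surrogate. The best known choice leads to nuclear norm minimization (NNM) [2].

Surrogates can be compared through the spherical section constant $\Delta$ of the measurements. A solution of rank $r<\Delta/2$ is the unique solution of minimum rank [3]. NNM finds it if $r<\Delta/6$ [3], and this was improved to $r<\Delta/4$ in [4]. To our knowledge, no efficient method has been shown to do better under this hypothesis. In particular, the guarantees for reweighted least squares in [5] and, recently, in [6] assume the null space property of NNM.

Malek-Mohammadi, Babaie-Zadeh, Amini and Jutten [1] proposed the SRF algorithm, which applies gradient projection to increasingly accurate smooth approximations of the rank. Their main theorem [1, Thm. 4] covers the whole range $r<\Delta/2$. However, it assumes that every non-convex subproblem is solved globally, and they leave the convergence of the actual algorithm open. The improved recovery conditions for the concave approximations of [7] also concern global optimizers. For sparse vectors, a complete analysis is given in [8]. It uses splines adapted to the dictionary and a condition of restricted isometry type.

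In this work, we prove that the SRF iterates converge under the condition $\rho(X_0)<\Delta/2$, where $\rho$ is the *multiscale rank* of Definition 2. The guarantees compare as follows.

| Result | Condition | Computation |
|---|---|---|
| [1, Thm. 4] | $r<\Delta/2$ | global non-convex optimization |
| [4, Thm. 2] | $r<\Delta/4$ | a convex program |
| Theorem 1, any spectrum | $\rho<\Delta/2$, where $\rho\le2r$ | gradient projection |
| Theorem 1, $\sigma_{i+q}\le\sigma_i/2$ | $r+8q<\Delta/2$ | gradient projection |

Thus, when $q\ll r$, the rank that can be recovered efficiently is almost doubled. Theorem 2 shows that some strengthening of $r<\Delta/2$ is necessary for every spectrum.

The principle that unequal magnitudes help recovery is not new. It appears in greedy pursuit [9], iterative support detection [10] and capped-$\ell_1$ minimization [11]. For matrices, large singular values are exploited in [12], [13]. What is new here is a deterministic threshold that depends on the spectrum and approaches $\Delta/2$. It rests on a matrix inequality, Lemma 3. The passage from that inequality to a linear rate follows Goffin's analysis of geometrically decreasing step-sizes [14].

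Section II states the problem, and Section III specifies the algorithm. Section IV proves convergence, Section V examines optimality, and Section VI concludes. The proof of the lower bound occupies the appendices.

## II. Problem Formulation

Given a linear operator $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ and a vector $b\ne0$, we wish to solve
$$\min_X\ \operatorname{rank}(X)\quad\text{subject to}\quad\mathcal A(X)=b.\tag{1}$$
Put $n=\min(n_1,n_2)$, and let $\mathcal P$ be the orthogonal projection onto the feasible set. Singular values $\sigma_i(X)$ are listed in decreasing order and padded with zeros. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Definition 1** ([3]). The operator $\mathcal A$ has the *$\Delta$-spherical section property* ($\Delta$-SSP) if $\|Z\|_*\ge\sqrt\Delta\,\|Z\|_F$ for all $Z\in\operatorname{null}(\mathcal A)$.

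We assume that the null space is nontrivial, so that $\Delta\le n$. We will use the inequalities of Weyl and Mirsky [15]:
$$|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|,\qquad\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*.\tag{2}$$

Assumption 1 of [1] asks for an even, unimodal, analytic function $f:\mathbb R\to[0,1]$ that equals $1$ exactly at $0$, has $f''(0)<0$, and vanishes at infinity. For such a function, set
$$F_\delta(X)=\sum_{i=1}^nf\big(\sigma_i(X)/\delta\big).$$
Theorem 4 of [1] states that, under the $\Delta$-SSP, if a feasible $X_0$ has rank less than $\Delta/2$, then the global maximizers of $F_\delta$ over the feasible set tend to $X_0$ as $\delta\to0$.

## III. The Proposed Algorithm

### A. The main idea

NNM needs $\Delta>4r$ because each nonzero singular value can use up four units of $\Delta$. We choose $f$ so that $F_\delta$ penalizes the singular values below $\delta$ as the nuclear norm does, and leaves the larger ones almost free. A singular value far above $\delta$ then uses only two units, and one far below $\delta$ uses almost none. As $\delta$ decreases, the full price is paid only for the singular values that are currently comparable to $\delta$.

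For $a>0$ and an integer $N\ge1$, define
$$\psi(x)=\frac{x}{\sqrt{x^2+a^2}}\cdot\frac1{1+x^{2N}},\qquad f(x)=\frac1{C_f}\int_x^\infty\psi(t)\,dt,\tag{3}$$
where $C_f=\int_0^\infty\psi$. The function $\psi$ is odd, analytic, integrable and positive on $(0,\infty)$, and $\psi'(0)=1/a$. Hence $f$ satisfies Assumption 1 of [1].

### B. Gradient Projection

Let $X=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition (SVD). The gradient formula of [1, Thm. 1] gives $\nabla F_\delta(X)=-D_\delta(X)/(C_f\delta)$, where
$$D_\delta(X)=\sum_{i=1}^n\psi(\sigma_i/\delta)\,u_iv_i^T.$$
As in [1], the step-size is proportional to $\delta^2$. With step-size $C_f\mu\delta^2$, one step is
$$X\leftarrow\mathcal P\big(X-\mu\delta D_\delta(X)\big).\tag{4}$$

### C. Initialization

The starting point $\widehat X_0$ is the feasible matrix of least Frobenius norm. The first smoothing level is
$$\delta_1=32\|\widehat X_0\|_*/\Delta.\tag{5}$$

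### D. The Final Algorithm

The inputs are $\mathcal A$, $b$, $\Delta$, a margin $\varepsilon\in(0,1)$ and an integer $L\ge1$. Choose
$$a=\mu=\frac{\varepsilon\Delta}{64n},\qquad N=\Big\lceil\frac4{\sqrt\varepsilon}\Big\rceil,\qquad1-\frac{\mu\varepsilon}2\le c<1.\tag{6}$$
For $j=1,2,\dots$, do the following.

1. Starting from $\widehat X_{j-1}$, apply (4) $L$ times with $\delta=\delta_j$. Call the result $\widehat X_j$.
2. Set $\delta_{j+1}=c\,\delta_j$.

*Remark 1.* This is the scheme of [1], with (3) in place of the Gaussian function used in its implementation. We make no claim about the Gaussian function.

*Remark 2.* The algorithm uses neither the rank nor the singular values of the solution. One inner step, $L=1$, is enough.

## IV. Convergence Analysis

We first define the quantity that takes the place of the rank.

**Definition 2.** Let
$$w(u)=\begin{cases}2u-u^2/2,&0\le u\le2,\\2,&2\le u\le10,\\2-(1-10/u)^2,&u\ge10,\end{cases}$$
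and put $\Phi(X)=\sum_iw(\sigma_i(X))$. The *multiscale rank* of $X$ is
$$\rho(X)=\sup_{s>0}\Phi(X/s).$$

The weight $w$ rises from $0$ to $2$ and then decreases to $1$. It satisfies $w(u)\le2u$.

**Lemma 1.** *Let $X$ have rank $r\ge1$ and singular values $\sigma_i$.*

*(a) $r+1\le\rho(X)\le2r$, and $\rho(X)<2r$ if $\sigma_1>5\sigma_r$.*

*(b) If $\sigma_k\ge20\,\sigma_{r-k+1}$ for some $1\le k\le r$, then $\rho(X)\le2r-k/4$.*

*(c) If $\sigma_{i+q}\le\sigma_i/2$ for all $i$, then $\rho(X)\le r+8q$.*

*Proof.* Write $u_i=\sigma_i/s$.

(a) The choice $s=\sigma_r/2$ gives the lower bound, and $w\le2$ gives the upper bound. The supremum is attained, since $\Phi(X/s)$ tends to $r$ as $s\to0$ and to $0$ as $s\to\infty$. The value $2r$ requires $u_1,\dots,u_r\in[2,10]$.

(b) Either $k$ of the nonzero $u_i$ are at most $1$, or $k$ of them are at least $20$. In both cases, $k$ of the $r$ terms are at most $7/4$.

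(c) We have $w\le1$ on $[0,1/2]$ and $w(u)\le1+20/u$ for $u>20$. Consider one residue class of indices modulo $q$. At most six of its $u_i$ lie in $(1/2,20]$, and the sum of $20/u_i$ over its larger members is at most $2$. Each class therefore contributes at most $8$ to $\Phi(X/s)-r$. ∎

Part (b) gives a constant-factor gain over $2r$ for any fixed power law $\sigma_i=i^{-\alpha}$, $\alpha>0$, once $r$ is large.

The next lemma controls $\Phi$ when one row and one column are removed.

**Lemma 2.** *Let $Y=\begin{bmatrix}y&p^T\\q&Y'\end{bmatrix}$, where $y$ is a scalar, and let $\beta^2=\|p\|^2+\|q\|^2$. Then*
$$\Phi(Y)-\Phi(Y')\ge-2.\tag{7}$$
*If $y\ge4$, then also*
$$\Phi(Y)-\Phi(Y')\ge w(y)-\Big(1-\frac1{w(y)}\Big)\frac{\beta^2}2.\tag{8}$$

*Proof.* Write $w=w_+-w_-$, where $w_+(u)=w(\min(u,2))$. Both functions are nondecreasing, and $0\le w_-\le1$. Interlacing [15] gives $\sigma_{i+2}(Y)\le\sigma_i(Y')\le\sigma_i(Y)$. In passing from $Y$ to $Y'$, the sum of $w_+$ therefore does not increase, and the sum of $w_-$ drops by at most $2$. This proves (7).

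Now let $y\ge4$ and $\lambda=1-1/w(y)$. Extend $w$ to an even function, and set $w'(0)=0$. We claim that
$$|w'(u)-w'(y)|\le\lambda|u-y|\qquad\text{for all }u\in\mathbb R.\tag{9}$$
Note that $|w'|\le2$ everywhere. For $u>10$ we have $w'(u)=200/u^3-20/u^2$, so $|w'(u)|\le0.2$ and $|w''(u)|\le0.6/u$. There are two cases.

- Let $y\le10$. Then $\lambda=1/2$, and $w'$ vanishes on $[2,10]$. For $u\le2$, we have $|w'(u)|\le\min(2,2-u)\le(4-u)/2$. For $u\ge10$, we have $|w'(u)|\le0.06(u-10)$.
- Let $y>10$. Then $w(y)\ge1+10/y$, so $\lambda\ge5/y$. For $u\le y/2$, the left side of (9) is at most $2.2$ and the right side is at least $2.5$. On $[y/2,\infty)$, the function $w'$ is Lipschitz with constant $1.2/y$.

This proves (9).

For $t\in[0,1]$, let $Y_t$ be $Y$ with $p,q$ replaced by $tp,tq$. Define
$$H_t=\begin{bmatrix}0&Y_t\\Y_t^T&0\end{bmatrix},\qquad e=\frac{(1;0;1;0)}{\sqrt2},\qquad d=\frac{(0;q;0;p)}{\sqrt2},$$
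where the vectors are partitioned conformably. Then $H_te=ye+td$, $d\perp e$, $\|d\|^2=\beta^2/2$ and $\Phi(Y_t)=\frac12\operatorname{tr}w(H_t)$.

By Rellich's theorem [16], the eigenvalues and eigenvectors of $H_t$ can be chosen analytic in $t$. Each eigenvalue then vanishes either identically or at finitely many points of $[0,1]$. So $\Phi(Y_t)$ is Lipschitz, and for all but finitely many $t$,
$$\frac d{dt}\Phi(Y_t)=\tfrac12\operatorname{tr}\big(w'(H_t)\dot H_t\big)=2d^Tw'(H_t)e=2d^T\big(w'(H_t)-w'(y)I\big)e.$$
The middle equality holds because $w'$ is odd, which makes the two diagonal blocks of $w'(H_t)$ zero. By (9) and the spectral theorem, the absolute value of this derivative is at most
$$2\lambda\|d\|\,\|(H_t-yI)e\|=\lambda t\beta^2.$$
Since $\Phi(Y_0)=w(y)+\Phi(Y')$, integration over $[0,1]$ gives (8). ∎

We can now prove the central inequality, first for a sharp cut-off.

**Lemma 3.** *Let $s,\alpha>0$, let $X=\sum_i\sigma_iu_iv_i^T$, and put*
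$$D=\sum_{i:\ \sigma_i<8s}\frac{\sigma_i}{\sqrt{\sigma_i^2+\alpha^2}}\,u_iv_i^T.$$
*For every $Y\in\mathbb R^{n_1\times n_2}$, the difference $Z=X-Y$ satisfies*
$$\langle D,Z\rangle\ge\|Z\|_*-\frac{\|Z\|_F^2}{2s}-s\,\Phi(Y/s)-n\alpha.\tag{10}$$

*Proof.* By scaling, assume $s=1$. We use induction on $n$. The case of empty matrices, $n=0$, is trivial.

Suppose first that $\|X\|<8$. Write $y_i=\sigma_i(Y)$ and $z_i=\sigma_i(Z)$. Since $\|D\|\le1$ and $x^2/\sqrt{x^2+\alpha^2}\ge x-\alpha$, we have
$$\langle D,Z\rangle\ge\|X\|_*-\|Y\|_*-n\alpha.$$
As in [4], Mirsky's inequality gives $\|X\|_*\ge\sum_i|y_i-z_i|$. Hence
$$\|Z\|_*-\tfrac12\|Z\|_F^2-\langle D,Z\rangle-n\alpha\le\sum_i\Big(2\min(y_i,z_i)-\frac{z_i^2}2\Big).$$
If $y_i\le10$, maximizing over $z_i$ shows that the $i$-th term is at most $w(y_i)$. If $y_i>10$, Weyl's inequality gives $z_i>y_i-8$, and the term is at most
$$2-\tfrac12(z_i-2)^2\le2-\tfrac12(y_i-10)^2\le w(y_i).$$
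This proves (10) when $\|X\|<8$.

Suppose now that $x=\|X\|\ge8$. In the singular bases of $X$, write
$$X=\begin{bmatrix}x&0\\0&X'\end{bmatrix},\quad D=\begin{bmatrix}0&0\\0&D'\end{bmatrix},\quad Y=\begin{bmatrix}y&p^T\\q&Y'\end{bmatrix},\quad Z=\begin{bmatrix}\zeta&-p^T\\-q&Z'\end{bmatrix}.$$
Here $\zeta=x-y$, $Z'=X'-Y'$, and $D'$ is formed from $X'$ as $D$ is from $X$. Put $\beta^2=\|p\|^2+\|q\|^2$. The matrix $Z-\operatorname{diag}(0,Z')$ has nuclear norm $\sqrt{\zeta^2+(\|p\|+\|q\|)^2}$. Therefore
$$\|Z\|_*\le\|Z'\|_*+\sqrt{\zeta^2+2\beta^2},\qquad\|Z\|_F^2=\|Z'\|_F^2+\zeta^2+\beta^2.$$
Also $\langle D,Z\rangle=\langle D',Z'\rangle$. By the induction hypothesis, it suffices to show that
$$\sqrt{\zeta^2+2\beta^2}-\frac{\zeta^2+\beta^2}2\le\Phi(Y)-\Phi(Y').\tag{11}$$

If $\zeta\ge4$, the square root is at most $\zeta+\beta^2/\zeta$. The left side of (11) is then at most $\zeta-\zeta^2/2\le-4$, and (7) applies.

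If $\zeta<4$, then $y>4$ and $w(y)\ge1$. The inequality of arithmetic and geometric means gives
$$\sqrt{\zeta^2+2\beta^2}\le w(y)+\frac{\zeta^2+2\beta^2}{4w(y)}\le w(y)+\frac{\zeta^2}2+\frac{\beta^2}{2w(y)},$$
and (11) follows from (8). ∎

For the rest of this section, $\mathcal A$ has the $\Delta$-SSP and $X_\star$ is a feasible matrix, not necessarily of low rank. We let $X_0$ be its SVD truncated to rank $r$, and we assume
$$\rho(X_0)\le(1-\varepsilon)\frac\Delta2.\tag{12}$$
We also put
$$\eta=\|X_\star-X_0\|_*,\qquad\delta_{\min}=\frac{256\,\eta}{\varepsilon\Delta},\qquad R_\delta=\frac{\sqrt\Delta\,\delta}8.$$

**Lemma 4.** *Let $\delta>0$ and $\delta\ge\delta_{\min}$. If $X$ is feasible and $\|X-X_\star\|_F\le R_\delta$, then the result $X^+$ of step (4) satisfies $\|X^+-X_\star\|_F\le(1-\mu\varepsilon/2)R_\delta$.*

*Proof.* Let $\tau$ be a positive random variable with $\Pr(\tau>x)=1/(1+x^{2N})$. Then $1/\tau$ has the same law as $\tau$, and
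$$\kappa:=\mathbb E\,\tau=\mathbb E\,\tau^{-1}=\frac{\pi/(2N)}{\sin(\pi/(2N))}\le1+\frac1{N^2}\le1+\frac\varepsilon{16}.$$
By (3), $D_\delta(X)$ is the expectation of the matrix $D$ of Lemma 3 with $s=\tau\delta/8$ and $\alpha=a\delta$. Since $w(u)\le2u$, we have $s\,\Phi(X_\star/s)\le s\rho(X_0)+2\eta$ for every $s$.

Put $Z=X-X_\star\in\operatorname{null}(\mathcal A)$ and $u=\|Z\|_F/R_\delta\le1$. Take expectations in (10) with $Y=X_\star$, and apply the SSP. This gives
$$\begin{aligned}\frac8{\Delta\delta}\langle D_\delta(X),Z\rangle&\ge u-\kappa\Big(\frac{u^2}2+\frac{\rho(X_0)}\Delta\Big)-\frac{16\eta}{\Delta\delta}-\frac{8na}\Delta\\&\ge\frac\varepsilon2-\frac{(1-u)^2}2-\frac\varepsilon{16}-\frac\varepsilon{16}-\frac\varepsilon8\\&=\frac\varepsilon4-\frac{(1-u)^2}2.\end{aligned}$$

The projection $\mathcal P$ does not increase the distance to $X_\star$. Moreover, $\|D_\delta(X)\|_F^2\le n$ and $\mu^2\delta^2n=\mu\varepsilon R_\delta^2$.

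If $u\ge1-\varepsilon/2$, then $\langle D_\delta(X),Z\rangle\ge\varepsilon\Delta\delta/64=\mu\delta n$. Hence
$$\|X^+-X_\star\|_F^2\le R_\delta^2-2\mu^2\delta^2n+\mu^2\delta^2n=(1-\mu\varepsilon)R_\delta^2.$$

If $u<1-\varepsilon/2$, we use only that the step has length at most $\sqrt{\mu\varepsilon}\,R_\delta\le\varepsilon R_\delta/8$. This gives $\|X^+-X_\star\|_F\le(1-3\varepsilon/8)R_\delta$. Each of the two bounds implies the claim. ∎

**Lemma 5.** *If $\delta_1\ge\delta_{\min}$, then $\|\widehat X_0-X_\star\|_F\le R_{\delta_1}$.*

*Proof.* Let $Z=\widehat X_0-X_\star$. By (2), $\sum_{i>r}\sigma_i(Z)\le\|Z+X_0\|_*\le\|\widehat X_0\|_*+\eta$. Thus
$$\sqrt\Delta\,\|Z\|_F\le\|Z\|_*\le\sqrt r\,\|Z\|_F+\|\widehat X_0\|_*+\eta.$$
By (12) and Lemma 1(a), $r<\Delta/2$. Using (5), we obtain
$$\|Z\|_F\le\frac{3.5\,(\|\widehat X_0\|_*+\eta)}{\sqrt\Delta}\le3.5\Big(\frac1{32}+\frac1{256}\Big)\sqrt\Delta\,\delta_1\le R_{\delta_1}.\qquad∎$$

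**Theorem 1.** *Let $\mathcal A$ have the $\Delta$-SSP, and run the algorithm of Section III with any $L\ge1$.*

*(a) If $X_0$ is feasible and $\rho(X_0)\le(1-\varepsilon)\Delta/2$, then for all $j\ge1$,*
$$\|\widehat X_j-X_0\|_F\le\frac{\sqrt\Delta}8\,\delta_{j+1}\le4\sqrt{\frac n\Delta}\;c^j\,\|X_0\|_F.$$

*(b) More generally, let $X_\star$ be feasible and let its truncation $X_0$ satisfy (12). Then $\|\widehat X_j-X_\star\|_F\le\sqrt\Delta\,\delta_{j+1}/8$ for every $j$ with $\delta_j\ge\delta_{\min}$. If there is a last such $j$, its error is at most $32\|X_\star-X_0\|_*/(\varepsilon\sqrt\Delta)$.*

*Proof.* Suppose that $\delta_j\ge\delta_{\min}$ and $\|\widehat X_{j-1}-X_\star\|_F\le R_{\delta_j}$. By Lemma 4, each of the $L$ inner steps ends within distance $cR_{\delta_j}=R_{\delta_{j+1}}$ of $X_\star$. Lemma 5 starts the induction. At the last admissible index we have $\delta_{j+1}<\delta_{\min}$, which completes the proof of (b).

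For (a), take $X_\star=X_0$, so that $\delta_{\min}=0$. Then use (5) and $\|\widehat X_0\|_*\le\sqrt n\,\|\widehat X_0\|_F\le\sqrt n\,\|X_0\|_F$. ∎

With $L=1$ and the smallest $c$ allowed by (6), relative error $\mathrm{tol}$ is reached after
$$\Big\lceil\frac{128\,n}{\varepsilon^2\Delta}\ln\frac{4\sqrt{n/\Delta}}{\mathrm{tol}}\Big\rceil$$
steps. Each step consists of one SVD and one projection. The count does not depend on the condition number of $X_0$.

Combining Theorem 1 with Lemma 1 gives conditions on the rank.

**Corollary 1.** *Let $\mathcal A$ have the $\Delta$-SSP, and let $X_0$ be feasible and of rank $r$. For all sufficiently small $\varepsilon$, the iterates converge linearly to $X_0$ in each of the following cases:*

1. *$r<\Delta/4$;*
2. *$\sigma_k(X_0)\ge20\,\sigma_{r-k+1}(X_0)$ and $r<\Delta/4+k/8$, for some $1\le k\le r$;*
3. *$\sigma_{i+q}(X_0)\le\sigma_i(X_0)/2$ for all $i$, and $r<\Delta/2-8q$.*

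## V. Optimality of the Recovery Condition

### A. Comparison with Nuclear Norm Minimization

No assumption on the spectrum improves the threshold of NNM. Fix any $\sigma_1\ge\dots\ge\sigma_r>0$ and any $\Delta<4r$. Let $X_0=\operatorname{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)$ have size $r+k$, and let $\operatorname{null}(\mathcal A)$ be spanned by
$$Z=\operatorname{diag}\big(-I_r,\ (\theta r/k)I_k\big),\qquad0<\theta<1.$$
Then $\|Z\|_*^2/\|Z\|_F^2=(1+\theta)^2r/(1+\theta^2r/k)$. This exceeds $\Delta$ when $\theta$ is close to $1$ and $k$ is large. However,
$$\|X_0+\sigma_rZ\|_*=\|X_0\|_*-(1-\theta)r\sigma_r,$$
so NNM fails. Whenever $2\rho(X_0)<\Delta<4r$, Theorem 1 recovers $X_0$ from these same measurements.

### B. Comparison with All Efficient Algorithms

For $0\le p\le1$, put $A(p)=p+\sqrt{4p-3p^2}$ and $B(p)=2p-p^2$. Define
$$w_*(u)=\max_{0\le p\le1}\Big(uA(p)-\frac{u^2}2B(p)\Big),\qquad\rho_*(\sigma)=\sup_{s>0}\sum_{i=1}^rw_*(\sigma_i/s).$$
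The choice $p=1$ gives $w_*(u)\ge2u-u^2/2$. For $u\ge2$, we may choose $p$ with $u^2B(p)=2$. Since $A^2\ge2B$, this gives $w_*(u)\ge1$. Taking $s=\sigma_r/2$, we see that $\rho_*\ge r+1$.

The *randomized exponential time hypothesis* (rETH) asserts that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{c_0k})$.

**Theorem 2.** *Assume rETH. Fix rational numbers $\sigma_1\ge\dots\ge\sigma_r>0$, and fix $\Delta$ with $2r<\Delta<2\rho_*(\sigma)$. Consider rational instances of (1) in which $\mathcal A$ has the $\Delta$-SSP and a feasible $n\times n$ matrix $X_0$ has exactly these nonzero singular values. No randomized algorithm finds $X_0$ to Frobenius accuracy $1/n$, with probability at least $2/3$ on every such instance, in time $S^{o(\log S)}$, where $S$ is the input length.*

The proof is given in Appendix B. These instances satisfy the hypothesis of [1, Thm. 4]. So, for every fixed rational spectrum, that hypothesis alone does not permit recovery in polynomial time.

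The two theorems meet for the following spectra. Suppose that the singular values form groups of equal values, of sizes $j_1,\dots,j_k$ from the largest value to the smallest. Put
$$K=\max_l\,(j_1+\dots+j_{l-1}+2j_l).$$
Taking $s$ to be half the value of a maximizing group gives $\rho_*\ge K$. Now let the ratios between consecutive values tend to infinity. At each scale, all groups but at most one have weight $1+o(1)$ or $o(1)$, according as they lie above or below that scale. Hence $\rho\le K+o(1)$.

In this limit, SRF succeeds for $\Delta>2K$, and under rETH no efficient algorithm succeeds on all instances for $\Delta<2K$. Every integer $K$ from $r+1$ to $2r$ occurs in this way.

## VI. Conclusion

With the smoothing function (3), the SRF iterates converge linearly from the minimum-norm solution, and no subproblem has to be solved globally. The sufficient condition $\rho<\Delta/2$ contains the NNM guarantee. For decaying spectra it almost doubles the admissible rank. It is stronger than $r<\Delta/2$, as it must be under rETH. For a general spectrum, the exact computational threshold between $2\rho_*$ and $2\rho$ remains open.

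## Appendix A: A Subspace with One Hidden Rank-One Matrix

This construction combines several known devices:

- Hadamard encoding of blocks of variables [17] and linearity testing [18];
- symmetric tensor powers, as used in hardness results for rank-one problems [19], [20];
- the additional symmetries of tensor powers of stabilizer states [21];
- the post-selection bound for symmetric tensors [22].

Take a 3-CNF formula with three literals per clause, repetitions allowed. Arrange its $h^2$ variables as a matrix $x\in\mathbb F_2^{h\times h}$. Assume that it has exactly one satisfying assignment $x_*$.

Let $G=\mathbb F_2^h\times\mathbb F_2^h$. For a subgroup $\Gamma$, let $\phi_\Gamma=|\Gamma|^{-1/2}\mathbf 1_\Gamma\in\mathbb R^G$. Put $\Gamma_*=\{(\alpha,x_*\alpha):\alpha\in\mathbb F_2^h\}$ and $\phi_*=\phi_{\Gamma_*}$. Let $T_g$ be translation by $g\in G$, and let $S_\xi$ multiply the entry at $(\alpha,y)$ by $(-1)^{\xi\cdot\alpha}$. The following symmetric orthogonal matrices are called *tests*:

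1. $T_{(0,y)}\otimes I\otimes I$, for $y\ne0$;
2. $S_\xi\otimes I\otimes I$, for $\xi\ne0$;
3. $T_{(e_{l_1},y_1)}\otimes T_{(e_{l_2},y_2)}\otimes T_{(e_{l_3},y_3)}$, whenever there is a clause whose $i$-th literal lies in column $l_i$ and is false when that column equals $y_i$, for $i=1,2,3$.

Here $e_l$ is the $l$-th unit vector of $\mathbb F_2^h$.

The number $\phi_\Gamma^TT_g\phi_\Gamma$ is $1$ if $g\in\Gamma$, and $0$ otherwise. The number $\phi_\Gamma^TS_\xi\phi_\Gamma$ is $1$ if $\xi$ annihilates the first projection of $\Gamma$, and $0$ otherwise. Hence the quadratic form of every test vanishes at $\phi_*^{\otimes3}$.

Any subgroup $\Gamma\ne\Gamma_*$ contains some $(0,y)\ne0$, or has a proper first projection, or is the graph of a non-satisfying assignment. Hence some test fixes $\phi_\Gamma^{\otimes3}$.

We view a function $Z:G^{2t}\to\mathbb R$ both as a tensor with $2t$ indices and as a $|G|^t\times|G|^t$ matrix. The group $\mathrm{GL}_{2t}(\mathbb F_2)$ acts on $G^{2t}$ by forming linear combinations of the indices. It contains the permutations, so an invariant $Z$ is a symmetric tensor.

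For symmetric $Z$, write $Z[F]$ for the bilinear contraction of all indices of a real or complex tensor $F$ with as many indices of $Z$. If $F$ is a $|G|^k\times|G|^k$ matrix with $k\le t$, then duality and $\|F\otimes O\|=\|F\|\|O\|$ give
$$\|Z[F]\|_*\le\|F\|\,\|Z\|_*.\tag{13}$$

For $t\ge3$, define
$$W_t=\{Z:\ Z\text{ is }\mathrm{GL}_{2t}(\mathbb F_2)\text{-invariant and }Z[T]=0\text{ for every test }T\}.$$
This subspace contains $\phi_*^{\otimes2t}$. For fixed $t$, its defining equations can be written down from the formula in time $2^{O(h)}$.

**Lemma 6.** *Let $\Lambda_\theta=\theta I+(1-\theta)\phi_*\phi_*^T$ with $0\le\theta\le1$, and let $l\le k$. The average of $\Lambda_\theta^{\otimes l}\otimes I^{\otimes(k-l)}$ under conjugation by $\mathrm{GL}_k(\mathbb F_2)$ equals $(\phi_*\phi_*^T)^{\otimes k}+R$, where $\|R\|\le((1+\theta)/2)^l$.*

*Proof.* The functions $2^{-h/2}(-1)^{\xi\cdot\alpha}\mathbf 1[y=x_*\alpha+e]$, indexed by $\xi,e\in\mathbb F_2^h$, form an orthonormal basis of $\mathbb R^G$. The label $(0,0)$ gives $\phi_*$. Their $k$-fold products are labelled by pairs $(\Xi,E)$ of $k\times h$ binary matrices. A group element $Q$ permutes these products by $(\Xi,E)\mapsto(Q^{-T}\Xi,QE)$.

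The operator in the lemma is diagonal in this basis. Its entry is $\theta$ raised to the number of nonzero rows among the first $l$ rows of $(\Xi,E)$. The average at the zero label is $1$.

Any other label has a nonzero column, which a uniformly random $Q$ sends to a uniformly random nonzero vector. Counting only the ones in that column can only increase the average, and so can including the zero vector. The average is therefore at most $((1+\theta)/2)^l$. ∎

**Lemma 7.** *For every $C\ge1$ there is a number $t_0$, independent of the formula and of $h$, with the following property. If $t\ge t_0$ and $Z\in W_t$ is orthogonal to $\phi_*^{\otimes2t}$, then $\|Z\|_*\ge C\|Z\|_F$.*

*Proof.* Suppose that $\|Z\|_F=1$ and $\|Z\|_*\le C$. Put $l=\lfloor t/6\rfloor$, $\beta=1/100$ and $\gamma=\beta^4/4$.

*Step 1: every unit vector $\phi\in\mathbb C^G$ satisfies*
$$\|Z[\phi^{\otimes6l}]\|_F\le C(1-\gamma)^l.\tag{14}$$

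Let $(UF)(g,g')=F(g,g+g')$. Invariance of $Z$ allows each factor $\phi^{\otimes2}$ to be replaced by $(\phi^{\otimes2}+U\phi^{\otimes2})/2$. If $\|U\phi^{\otimes2}-\phi^{\otimes2}\|_F\ge\beta^2$, this average has squared norm at most $1-\gamma$, and (14) follows.

Otherwise,
$$\sum_g|\phi(g)|^2\,\|T_g\phi-\phi\|^2<\beta^4.$$
Let $P=\{g:\|T_g\phi-\phi\|\le\beta\}$. The part of $\phi$ outside $P$ has norm at most $\beta$. If $g\notin P+P$, then $P$ and $g+P$ are disjoint. In that case $|\langle T_g\phi,\phi\rangle|\le2\beta$, so $\|T_g\phi-\phi\|>1$.

A sum of four elements of $P$ moves $\phi$ by at most $4\beta<1$, so it lies in $P+P$. Thus $\Gamma=P+P$ is a subgroup, and it contains $P$. Averaging $\phi$ over the translations in $\Gamma$ moves it by at most $2\beta$. Restricting the average to $\Gamma$ gives $\omega\phi_\Gamma$, where $\omega=\phi_\Gamma^T\phi$. Hence
$$\|\phi-\omega\phi_\Gamma\|\le3\beta,\qquad|\omega|\le1.$$

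If $\Gamma\ne\Gamma_*$, choose a test $T$ that fixes $v=\phi_\Gamma^{\otimes3}$. Then $\|vv^T-T/2\|=1/2$. The matrix
$$F=\phi^{\otimes3}(\phi^{\otimes3})^T-\omega^6T/2$$
therefore has norm at most $1/2+18\beta<3/4$. Since $Z[T]=0$, we have $Z[\phi^{\otimes6l}]=Z[F^{\otimes l}]$. Now (13) gives (14).

If $\Gamma=\Gamma_*$, then $\phi^T\Lambda_{1/2}^{-1}\bar\phi=2-|\omega|^2\le1+9\beta^2$. Thus $\bar\phi\phi^T\preceq(1+9\beta^2)\Lambda_{1/2}$. Since $Z$ is invariant and orthogonal to $\phi_*^{\otimes2t}$, Lemma 6 gives
$$\|Z[\phi^{\otimes6l}]\|_F^2\le\big(\tfrac34(1+9\beta^2)\big)^{6l}.$$
This also implies (14).

*Step 2: each index is concentrated on a subspace of bounded dimension.*

Regard $Z$ as a unit vector in $(\mathbb R^G)^{\otimes2t}$. Let $H_k$ be the von Neumann entropy of its reduced density matrix on $k$ indices. By symmetry, the choice of indices is irrelevant. For $k=t$ the reduced matrix is $ZZ^T$, so Jensen's inequality gives $H_t\le2\ln\|Z\|_*\le2\ln C$.

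Weak monotonicity [23] states that $H(I)+H(J)\le H(I\cup K)+H(J\cup K)$ for disjoint sets of indices $I,J,K$. With $|I|=|J|=1$ and $|K|=t-1$, it yields $H_1\le H_t$.

Put $\nu=\gamma/24$, and choose $d\ge2$ with $2\ln C\le\nu\ln d$. Let $\Pi$ project onto the eigenvectors of the one-index reduced matrix whose eigenvalues are at least $1/d$. Then $\operatorname{rank}\Pi\le d$. The remaining eigenvalues sum to at most $H_1/\ln d\le\nu$.

*Step 3: contradiction.*

For $J\subseteq\{1,\dots,2t\}$, apply $I-\Pi$ to the indices of $Z$ in $J$ and $\Pi$ to the others. The squared norms of the results define a permutation-invariant probability law for $J$, with $\mathbb E|J|\le2t\nu$. With probability at least $1/2$, we have $|J|\le4t\nu$. Given any such size, $J$ avoids the first $6l\le t$ indices with probability at least $(1-4\nu)^{6l}\ge(1-\gamma)^l$. Thus
$$\|(\Pi^{\otimes6l}\otimes I)Z\|_F^2\ge\tfrac12(1-\gamma)^l.$$

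Since $Z$ is symmetric, $\Pi^{\otimes6l}$ may be replaced here by the projector onto the symmetric tensors in its range. By Schur's lemma, that projector equals its rank times $\mathbb E(\bar\phi\phi^T)^{\otimes6l}$, where $\phi$ is uniform on the complex unit sphere of the range of $\Pi$. Its rank is at most $(6l+1)^d$. Hence (14) gives
$$\tfrac12(1-\gamma)^l\le(6l+1)^dC^2(1-\gamma)^{2l}.$$
This is false once $l$ exceeds a bound that depends only on $C$. ∎

## Appendix B: Proof of Theorem 2

Since $\Delta<2\rho_*(\sigma)$, there are $s>0$ and $p_1,\dots,p_r\in(0,1)$ such that the sums $\bar A=\sum_i\sigma_iA(p_i)$ and $\bar B=\sum_i\sigma_i^2B(p_i)$ satisfy
$$\Delta<2\bar A/s-\bar B/s^2\le\bar A^2/\bar B.\tag{15}$$
By density, we may take $p_i$ and $q_i=\sqrt{p_i(1-p_i)}$ to be rational.

*The instance.* Start from a formula as in Appendix A. Fix a large constant $C$, and then an integer $t\ge\max(3,t_0,\log_2C)$. Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in the formula.

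Put $\Psi=\phi_*^{\otimes2t}$ and $Y_0=\Psi\Psi^T\in W_{2t}$. For $Y\in W_{2t}$, let $v(Y)=Y[I^{\otimes t}]$ be its partial trace. This tensor belongs to $W_t$, and we also regard it as a vector in $\mathbb R^{G^{2t}}$. Note that $v(Y_0)=\Psi$. Define the linear map
$$M(Y)=\bigoplus_{i=1}^r\sigma_i\begin{bmatrix}(1-p_i)\operatorname{tr}Y&q_i\,v(Y)^T\\q_i\,v(Y)&p_iY\end{bmatrix}.$$
In time $2^{O(h)}$, Gaussian elimination produces rational $(\mathcal A,b)$ whose feasible set is
$$\{M(Y):Y\in W_{2t},\ \operatorname{tr}Y=1\}.$$
The $i$-th block of $X_0=M(Y_0)$ is $\sigma_i$ times the projector onto the unit vector $(\sqrt{1-p_i};\sqrt{p_i}\,\Psi)$. So $X_0$ is feasible and has the prescribed spectrum.

*The spherical section property.* Every nonzero null vector is a multiple of some $M(Y)$ with $Y\in W_{2t}$, $\operatorname{tr}Y=0$ and $\|Y\|_*=1$. Put $\lambda=\Psi^TY\Psi$ and $Y'=Y-\lambda Y_0$. Then $\|Y'\|_*\le2$, and Lemma 7 gives $\|Y'\|_F\le2/C$.

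The matrix $Y'$ is invariant under conjugation by $\mathrm{GL}_{2t}(\mathbb F_2)$, and $\Psi^TY'\Psi=0$. Lemma 6 therefore shows that
$$\lambda':=\langle v(Y'),\Psi\rangle=\langle Y',\Lambda_0^{\otimes t}\otimes I^{\otimes t}\rangle$$
satisfies $|\lambda'|\le2\cdot2^{-t}\le2/C$. The tensor $v(Y')-\lambda'\Psi\in W_t$ is orthogonal to $\Psi$, and by (13) it has nuclear norm at most $4$. A second application of Lemma 7 gives $\|v(Y')\|_F\le6/C$.

Consequently $M(Y)=\lambda M_0+E$, where $\|E\|_F=o(1)$ and
$$M_0=\bigoplus_{i=1}^r\sigma_i\begin{bmatrix}0&q_i\Psi^T\\q_i\Psi&p_i\Psi\Psi^T\end{bmatrix}.$$
We have $\|M_0\|_F^2=\bar B$, and the positive eigenvalues of $M_0$ are the numbers $\sigma_iA(p_i)/2$. Let $\Pi_+$ be the rank-$r$ projector onto their eigenvectors. Since $M(Y)$ has trace zero,
$$\|M(Y)\|_*\ge|\langle2\Pi_+-I,M(Y)\rangle|\ge|\lambda|\bar A-2\sqrt r\,\|E\|_F.$$
On the other hand,
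$$\|M(Y)\|_F\le|\lambda|\sqrt{\bar B}+\|E\|_F.$$
Also $\|M(Y)\|_*\ge\sigma_1p_1$, because $\sigma_1p_1Y$ is a submatrix. Therefore
$$\|M(Y)\|_F\le\Big(\frac{\sqrt{\bar B}}{\bar A}+o(1)\Big)\|M(Y)\|_*.$$
By (15), $\mathcal A$ has the $\Delta$-SSP once $C$ is large enough.

*The reduction.* The submatrix $\sigma_1p_1Y_0$ of $X_0$ has entries $0$ and $\sigma_1p_12^{-2th}$, whereas $n\ge2^{4th}$. For large $h$, an approximation within $1/n$ therefore reveals the support of $\Psi$, and hence $x_*$.

Now take any 3-CNF formula on $k$ variables with at most one satisfying assignment. Pad it with forced variables to $h^2$ variables, where $h=\lceil\sqrt k\rceil$, and build the instance above. Reject if its feasible set is empty. Otherwise, run the supposed algorithm up to its time bound, and check the assignment read from its output. Since $S\le2^{O(h)}$, this decides satisfiability in randomized time $2^{o(k)}$.

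Calabro, Impagliazzo, Kabanets and Paturi [24] proved that if this promise problem can be solved in randomized time $O(2^{\epsilon k})$ for every $\epsilon>0$, then so can 3-SAT. This contradicts rETH. ∎
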